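# Real-Time Joint Energy Storage Management and Load Scheduling with Three Delay Values: Tight Battery Requirements for Balanced I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a residential site with renewable generation, an ideal battery, and uninterruptible loads, each of which is assigned a delay of at most $d$ slots on arrival. The real-time scheduler of Li and Dong only ever selects the delays $0$, $1$ and $d$. We ask what this restriction costs. We assume bounded i.i.d. inputs with mean generation equal to mean demand, and omit rate limits, battery costs and average-delay requirements. With these three delays and battery capacity $B$, the least average grid purchase of a real-time policy is of order $1/(B+d)+\exp(-\Theta(B^{2/3}))$. To come within a fixed factor of the best purchase that unrestricted real-time scheduling can reach with $B=o(d)$, a capacity of order $(\log d)^{3/2}$ is necessary and sufficient. Knowing the future does not lower this order. Replacing the delay $1$ by $\lfloor\sqrt d\rfloor$ lowers it to $O(\log d)$, which is optimal for real-time policies when generation is zero with positive probability. The proofs view time as a two- or three-dimensional lattice and construct bounded causal flows on it.

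## I. Introduction

A household that generates as much energy as it uses still buys from the grid, because generation and demand do not occur together. It can reduce this purchase by storing energy or by postponing loads. Storage is expensive, so it matters how small the battery can be when loads tolerate long delays.

Li and Dong [1] designed a joint controller that fixes the start time of each load when the load arrives. Their model allows every delay from $0$ to a maximum $d$. Their closed-form rule, however, always returns $0$, $1$ or $d$ [1, Proposition 1]. This raises a question that we have not found in the literature: *how much is lost by using only these three delays, and how large a battery makes up for it?* The difficulty is that a load postponed by $d$ returns at a fixed time, whatever the generation is then. Each correction becomes a new disturbance $d$ slots later.

Storage alone has been analyzed for random generation in [2], [3]. Deferrable loads have been scheduled against renewable supply in [4], compared with batteries in [5], and combined with storage under adversarial prices in [6]. These works do not restrict the controller to a few delays chosen on arrival.

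The closest work in method is that of Kanoria, Montanari, Tse and Zhang [7]. They map a line of storage sites to a flow in a two-dimensional space-time grid, derive lower bounds from cuts, and show that an extra dimension helps. For nearly balanced Gaussian supply, their linear controllers make the loss exponentially small in the square root of the product of the two capacities. Hierarchical causal flows also give polylogarithmic bounds for load balancing on graphs [8]. For static problems in the plane, the sharp order is $(\log n)^{3/4}$. It was found by Leighton and Shor [9] for minimax matching, following [10], and it governs the random field Ising model [11], [12]. These static bounds allow the solution to depend on all the data, so they do not supply a real-time rule.

In this paper, we show that the three-value rule turns a single site into a two-dimensional problem. If time is written in rows of length $d$, the battery moves energy along rows and the delay $d$ moves demand along columns. For balanced i.i.d. inputs and an ideal battery, we obtain: 1) upper and lower bounds on the purchase with the same exponent $2/3$, where the linear designs of [7] have exponent $1/2$; 2) the exact order $(\log d)^{3/2}$ of the required capacity; 3) a different set of three delays that needs only $O(\log d)$. The lower bound adapts the constructions of [9]–[11]. The main technical work is a nonlinear causal flow that attains the Leighton–Shor order.

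Section II gives the model and Section III the flow formulation. Section IV constructs the policies, Section V states their performance, and Section VI concludes. Proofs are in the appendices.

*Notations:* We write $\Delta_if_t=f_t-f_{t-i}$ and $x^\pm=\max(\pm x,0)$. The projection of $x$ onto $[l,h]$ is $[x]_l^h$. Positive constants $c,C$ may change from line to line. They depend on the input distribution and on tolerances that are held fixed, but never on $B$ or $d$.

## II. System Model

### A. Load Scheduling

At slot $t\in\{0,1,\dots\}$ a load arrives with energy $W_t\in[0,W_{\max}]$ and duration $\lambda_t\in\{1,\dots,\Lambda\}$. It is at once assigned a delay $d_t$ from a *menu* $\mathcal D\subseteq\{0,\dots,d\}$ containing $0$. It then draws $W_t/\lambda_t$ in each of $\lambda_t$ consecutive slots, starting at $t+d_t$. Let $L_t$ be the total draw in slot $t$.

### B. Energy Sources and Storage

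The generator produces $S_t\in[0,S_{\max}]$, of which $O_t\in[0,S_t]$ is discarded. The site buys $E_t\ge0$. The battery is lossless, starts empty, and holds $B_t\in[0,B]$ at the end of slot $t$.

Throughout, the triples $(W_t,\lambda_t,S_t)$ are i.i.d., and
$$\mathbb ES_t=\mathbb EW_t=\mu>0,\qquad \xi_t\triangleq S_t-W_t,\qquad \sigma^2\triangleq\mathbb E\xi_t^2>0 .$$
We put $b=\max(S_{\max},W_{\max})$, and $\xi_t=0$ for $t<0$.

### C. Supply and Demand Balance

In every slot,
$$B_t=B_{t-1}+S_t+E_t-L_t-O_t. \tag{1}$$
This is the model of [1] without rate limits, battery costs or average-delay terms. Restoring them cannot reduce the least possible purchase, so our lower bounds still apply. Our policies charge at most $S_{\max}$ per slot, and discharge or buy at most $3\Lambda W_{\max}$.

## III. Scheduling with Few Delay Values: Problem Formulation

A policy is *real-time* if its decisions at $t$ depend only on inputs up to $t$ and on independent randomness. It is *clairvoyant* if they may depend on all inputs. We consider
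$$\textbf{P1:}\qquad J(\mathcal D,B)\triangleq\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EE_t ,$$
where the infimum is over real-time policies.

### A. Problem Modification

For a given schedule, it is optimal to use the greedy battery rule
$$B_t=[B_{t-1}+S_t-L_t]_0^B,\qquad E_t=(B_{t-1}+S_t-L_t)^-. \tag{2}$$
Indeed, take any sequence $B'_t\in[0,B]$ and set $E'_t=(\Delta_1B'_t-S_t+L_t)^+$. Checking the cases $E_t>0$ and $E_t=0$ gives
$$E_t+(B'_t-B_t)^+\le E'_t+(B'_{t-1}-B_{t-1})^+. \tag{3}$$
So the time average of $E_t$ is at most that of $E'_t$.

Next, let $\mathcal D^+=\mathcal D\setminus\{0\}$ and $X^i_t=W_t\mathbf 1\{d_t=i\}$. Let $U_t$ be the energy that started loads have yet to draw after slot $t$. Then
$$S_t-L_t=\xi_t+\sum_{i\in\mathcal D^+}\Delta_iX^i_t+\Delta_1U_t. \tag{4}$$
If $|\mathcal D|\le3$, then $0\le U_t\le3\Lambda W_{\max}$. Durations thus affect the required capacity only by a constant.

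### B. Problem Transformation

Equations (1) and (4) describe a flow in which slot $t$ is linked to $t+1$ by the battery and to $t+i$ by the delay $i$. For a window $w\le d$, put $\bar\xi_t=\frac1w\sum_{s=t-w+1}^t\xi_s$.

**P2:** Find functions $j_t$ and $\rho^i_t$ ($i\in\mathcal D^+$) of $\xi_0,\dots,\xi_t$, zero for $t<0$, such that for all $t$
$$\Delta_1j_t+\sum_{i\in\mathcal D^+}\Delta_i\rho^i_t=\xi_t-\bar\xi_t, \tag{5}$$
$$\mathbb E(|j_t|-\Gamma)^+\le w^{-2},\qquad \mathbb E(|\rho^i_t|-\varepsilon)^+\le w^{-2}. \tag{6}$$
We call a solution a *$(w,\Gamma,\varepsilon)$-flow*. The bound $\varepsilon$ must be a small constant, since only arriving energy can be postponed. The bound $\Gamma$ determines the battery size.

## IV. Scheduling with Few Delay Values: Real-Time Algorithm

### A. Virtual Queues

Fix $\delta\in(0,1/5)$, a menu with $d\in\mathcal D$ and $|\mathcal D|\le3$, and a $(w,\Gamma,\delta\mu)$-flow. Put $H=(1-5\delta)\mu d$ if $w=d$, and $H=0$ otherwise. A queue $q_t$ tracks the slowly varying deficit. Queues $g^i_t$ convert fractional targets into decisions on whole loads. All queues start at zero.

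**Algorithm 1.** At slot $t$:

1. Set $q_t=[q_{t-1}-\xi_t]_0^H$.
2. For $i\in\mathcal D^+$, set the target $\hat X^i_t=\delta\mu-[\rho^i_t]_{-\delta\mu}^{\delta\mu}+\mathbf 1\{i=d\}\,q_t/d$.
3. Let $d_t$ be the largest $i\in\mathcal D^+$ with $g^i_{t-1}+\hat X^i_t\ge W_t$, or $0$ if there is none.
4. Set $g^i_t=g^i_{t-1}+\hat X^i_t-X^i_t$, and operate the battery by (2).

**Lemma 1.** If $w\ge2$ and $B\ge2\Gamma+C\log w$, the average purchase of Algorithm 1 is at most
$$\frac{\sigma^2}{2(1-5\delta)\mu d}+\frac C{d^2}\quad(w=d),\qquad\qquad \frac C{\sqrt w}\quad(w<d).$$
Also, $J(\{0\},B)\le\sigma^2/(2(B-\Lambda W_{\max}))$ for $B>\Lambda W_{\max}$.

*Proof:* See Appendix A.

### B. The Flow for the Menu $\{0,d\}$

*1) Geometry.* Let $K=\lceil\log_2w\rceil$, and let $r_0\ge1$ be a parameter. For integers $x,y$, place a *source* at $z=(x/r_0,\,yr_0)$. Its slot is $x+dy$, and it carries $\xi_z\triangleq\xi_{x+dy}$. Its cell is $z+\Pi$, where $\Pi=[0,1/r_0)\times[0,r_0)$. One source is *earlier* than another if its slot is smaller.

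Let $\psi$ be the uniform density on $[0,w/r_0)\times[0,r_0)$. Each source will receive a vector field $\Phi_z$ with divergence $\mathbf 1_\Pi-\psi$, and sources with the same slot will receive the same field. Put
$$\Phi(p)=\sum_z\xi_z\Phi_z(p-z).$$
Define $j_t$ and $\rho^d_t$ as the fluxes of $\Phi$ through the right and top sides of a cell with slot $t$. The divergence theorem gives (5).

*2) Plain fields.* For product probability densities $\alpha=\alpha_1\otimes\alpha_2$ and $\beta=\beta_1\otimes\beta_2$, the field
$$V[\alpha,\beta](x,y)=\Big(\alpha_2(y)\int_{-\infty}^x(\alpha_1-\beta_1),\ \ \beta_1(x)\int_{-\infty}^y(\alpha_2-\beta_2)\Big)$$
has divergence $\alpha-\beta$. Fix a smooth product density $\varphi$ supported in $[0,1]\times[1,2]$. Let $r_k=2^kr_0$ and $\varphi_k=r_k^{-2}\varphi(\cdot/r_k)$, and choose $n$ with $r_n\le w/r_0<2r_n$. With $V_k=V[\varphi_k,\varphi_{k+1}]$, the field
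$$V[\mathbf 1_\Pi,\varphi_0]+\sum_{k=0}^{n-1}V_k+V[\varphi_n,\psi] \tag{7}$$
has the required divergence. We obtain $\Phi_z$ by replacing some of the $V_k$ with fields of the same divergence. This is done only at the *adaptive levels* $0\le k<n-\lceil\log_2K\rceil$.

*3) Stretched fields.* Take $a\ge1$ and $e_\theta=(\cos\theta,\sin\theta)$. Choose the sign in $e=\pm e_\theta$ so that $e$ has nonnegative vertical component. With that sign and $\ell=ar_k$, define
$$f(p)=\frac{\pm1}{\sqrt a}\int_0^\ell\Big(1-\frac s\ell\Big)\operatorname{div}V_k(p-se)\,ds,\qquad N(p)=\frac1\ell\int_0^\ell V_k(p-se)\,ds.$$
Integration by parts gives
$$\operatorname{div}(\sqrt a\,f\,e_\theta+N)=\operatorname{div}V_k. \tag{8}$$
The *stretched field* $\sqrt a\,f\,e_\theta+N$ is supported in $\{\|p\|_{k,\theta}\le6\}$, where
$$\|p\|_{k,\theta}\triangleq\max\big(|p\cdot e_\theta|/a,\ |p\cdot e_\theta^\perp|\big)/r_k .$$

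*4) Choice of fields.* Fix a large constant $\tau_0\ge1$ and a small constant $\eta>0$. There is one *stage* for each $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\le\sqrt K$, and it uses $a=\sqrt K/\tau$. Each stage keeps its own scalar fields
$$u_k(p)=\sum_z\xi_zf_{k,z}(p-z),\qquad \theta_k(p)=\frac\eta{a\tau}\sum_{k'>k}u_{k'}(p). \tag{9}$$
The first sum is over sources assigned to this stage at level $k$, and $f_{k,z}$ is the function $f$ with angle $\theta_k(z)$. The second sum is over adaptive levels.

Let $u_k^{<z}$ be the part of $u_k$ due to sources earlier than $z$. Source $z$ *passes the test* of this stage at level $k$ if, with $\|\cdot\|=\|\cdot\|_{k,\theta_k(z)}$,
$$|u_k^{<z}(p)|\le\tau,\quad |u_k^{<z}(p)-u_k^{<z}(p')|\le\tau\|p-p'\|^{1/4}\qquad\text{whenever }\|p-z\|,\|p'-z\|\le8 .$$
Sources are processed in order of slot. At each adaptive level, a source is assigned to the first stage whose test it passes. It then replaces $V_k$ by that stage's stretched field with angle $\theta_k(z)$. If it fails every test, it keeps $V_k$.

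**Proposition 1.** Fix $\varepsilon>0$. For all sufficiently large $w$ and all $d\ge w$, suitable $r_0,\tau_0,\eta$ make this a $(w,C(\log w)^{3/2},\varepsilon)$-flow for the menu $\{0,d\}$.

*Proof:* See Appendix B.

*Remark:* Stretching gives each level a component of size about $\sqrt a$ along $e_\theta$ and $1/\sqrt a$ across it. The small components add up to about $K/\sqrt a$. By (9), the direction turns in proportion to the large components already used, so these trace a circle of radius about $a^{3/2}$. The choice $a\approx\sqrt K$ makes both terms $K^{3/4}$. Moving at right angles to an accumulated sum is a familiar device in balancing games [13]. The tests keep the angles regular when the inputs are atypical.

### C. The Flow for the Menu $\{0,\lfloor\sqrt d\rfloor,d\}$

The steps $1$, $\lfloor\sqrt d\rfloor$ and $d$ form a lattice that is locally three-dimensional. Here a linear filter suffices.

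**Proposition 2.** Fix $\varepsilon>0$. For all sufficiently large $d$, there is a $(d,C\log d,\varepsilon)$-flow for the menu $\{0,\lfloor\sqrt d\rfloor,d\}$.

*Proof:* See Appendix C.

## V. Performance Analysis

### A. Algorithm Performance

We first record what no menu can improve upon.

**Proposition 3.** For every $\mathcal D\subseteq\{0,\dots,d\}$, we have $J(\mathcal D,B)\ge c/(B+d+1)$. As $d\to\infty$,
$$J(\mathcal D,B)\ge(1-o(1))\frac{\sigma^2}{2(B+\mu d)}.$$

*Proof:* See Appendix D.

Thus delays of up to $d$ slots are worth at most a battery of size about $\mu d$. The three-value rule incurs a second loss, which does not decrease with $d$.

**Theorem 1.** In the model of Section II, let $\mathcal D=\{0,1,d\}$ or $\{0,d\}$. For all $d\ge2$ and $B\ge0$,
$$c\Big(\frac1{B+d}+e^{-CB^{2/3}}\Big)\le J(\mathcal D,B)\le C\Big(\frac1{B+d}+e^{-cB^{2/3}}\Big).$$
The lower bound $c\,e^{-CB^{2/3}}$ also holds for clairvoyant policies.

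*Proof:* See Appendix E.

*Remark:* On these inputs, with a common maximum delay $d$, the lower bound applies to the algorithm of [1] for every choice of its weights.

### B. Battery Requirement

Fix $\gamma>\sigma^2/(2\mu)$, and define $B^*(\mathcal D)=\inf\{B:J(\mathcal D,B)\le\gamma/d\}$. By Proposition 3, no constant below $\sigma^2/(2\mu)$ is attainable with $B=o(d)$.

**Theorem 2.** In the model of Section II, as $d\to\infty$:

1. $B^*(\{0\})=\Theta(d)$.
2. $B^*(\{0,1,d\})$ and $B^*(\{0,d\})$ are $\Theta((\log d)^{3/2})$. The same holds if clairvoyant policies are allowed.
3. $B^*(\{0,\lfloor\sqrt d\rfloor,d\})=O(\log d)$.
4. If $\mathbb P(S_t=0)>0$, then $B^*(\{0,1,\dots,d\})=\Theta(\log d)$.

*Proof:* See Appendix F.

*Remark:* Take $B=C\log d$ with $C$ large. The menu $\{0,\lfloor\sqrt d\rfloor,d\}$ then buys $O(1/d)$ per slot, while $\{0,1,d\}$ buys at least $d^{-o(1)}$, even with foresight. Moving one delay value changes the purchase by a factor $d^{1-o(1)}$.

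## VI. Conclusion

For balanced i.i.d. inputs and an ideal battery, the delays $0$, $1$ and $d$ recover nearly the full value of load flexibility, and the capacity they need is of order $(\log d)^{3/2}$. A better middle delay reduces this to $O(\log d)$. The results determine orders of growth. We have not optimized the constants or the computational cost of the policies.

## Appendix A: Proof of Lemma 1

Write $q_t=q_{t-1}-\xi_t-e_t+o_t$, where $e_t,o_t\ge0$ are the corrections at $H$ and at $0$. Since $(q_{t-1}-\xi_t)^2\ge q_t^2+2He_t$, the time average of $\mathbb Ee_t$ is at most $\sigma^2/(2H)$. For the last claim of the lemma, take $H=B-\Lambda W_{\max}$ and apply (3) and (4) to $B'_t=H-q_t+U_t$.

In Algorithm 1, the targets are nonnegative and sum to at most $(1-\delta)\mu$. If $d_t=0$, each $g^i_t$ is below $W_{\max}$. Hence $G_t=\sum_ig^i_t$ satisfies
$$0\le G_t\le\max\{2W_{\max},\ G_{t-1}+(1-\delta)\mu-W_t\}.$$
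Iterating and applying Hoeffding's inequality gives an exponential tail for $G_t$, uniformly in $t$. Thus $\mathbb E(G_t-C\log w)^+\le w^{-2}$.

Define $\tilde B_t=B/2+j_t-\sum_i\Delta_ig^i_t+U_t$ and $R_t=\bar\xi_t+\Delta_dq_t/d$. Substitute $X^i_t=\hat X^i_t-\Delta_1g^i_t$ in (4) and use (5). For $t\ge d$,
$$S_t-L_t=\Delta_1\tilde B_t+R_t+\sum_i\Delta_i\big(\rho^i_t-[\rho^i_t]_{-\delta\mu}^{\delta\mu}\big).$$
By (6), the last sum has mean absolute value $O(w^{-2})$. So does the distance from $\tilde B_t$ to $[0,B]$, by the assumption on $B$. Applying (3) with $B'_t=[\tilde B_t]_0^B$ bounds the average purchase by the time average of $\mathbb ER_t^-$, plus $O(w^{-2})$.

If $w=d$, then $R_t$ is the average of $o_s-e_s$ over the last $d$ slots, which gives $\sigma^2/(2H)$. If $w<d$, then $R_t=\bar\xi_t$ and $\mathbb ER_t^-\le\sigma/\sqrt w$. ∎

## Appendix B: Proof of Proposition 1

Constants here do not depend on $r_0$, $w$, the level or the stage. We use the Azuma–Hoeffding inequality in the following form. If each $c_t$ is determined by $\xi_0,\dots,\xi_{t-1}$ (is *predictable*), then for finite sums and constants $x,v>0$,
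$$\mathbb P\Big(\sum c_t\xi_t\ge x,\ \sum c_t^2\le v\Big)\le e^{-x^2/(2b^2v)}. \tag{10}$$
The definitions give
$$\|p\|_{k,\theta'}\le(1+a|\theta-\theta'|)\,\|p\|_{k,\theta}, \tag{11}$$
$$|f|\le\frac C{\sqrt a\,r_k},\qquad|\nabla f|\le\frac C{\sqrt a\,r_k^2},\qquad|N|\le\frac C{ar_k}. \tag{12}$$
Since $V_k$ vanishes for $|p|>5r_k$, (8) also gives
$$|e_\theta\cdot\nabla f(p)|\le Ca^{-3/2}r_k^{-2}\qquad(|p|>5r_k). \tag{13}$$

A square of side $r\ge r_0$ contains $O(r^2)$ sources. So a $\|\cdot\|_{k,\theta}$-ball of bounded radius contains $O(ar_k^2)$ sources. At an adaptive level its diameter is $O(r_n/\sqrt K)$, which is below $d/r_0$ for large $w$. Its sources therefore have distinct slots. We say that $z$ *covers* $p$ if $\|p-z\|_{k,\theta_k(z)}\le6$.

*1) Causality.* The fields in (7) are supported in the quadrant above and to the right of their source, and have no flux across its boundary. Stretched fields vanish up to height $r_0$ and extend fewer than $d$ columns sideways. Hence a source affects $j_t$ and $\rho_t^d$ only if its slot is at most $t$. For the same reason, $\theta_k(z)$ involves only earlier sources. By induction on the slot, the angles, test results and fields of each source are predictable.

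*2) The angles vary slowly.* Fix a stage. We claim that, for a constant $C_1$ and small enough $\eta$, the following hold for all inputs and all $p,p'$:
$$\|p-p'\|_{k,\theta_k(p)}\le30\ \Longrightarrow\ a|\theta_k(p)-\theta_k(p')|\le1, \tag{14}$$
$$|u_k(p)|\le C_1\tau,\qquad|u_k(p)-u_k(p')|\le C_1\tau\|p-p'\|_{k,\theta_k(p)}^{1/4}. \tag{15}$$

We use downward induction on $k$. Assume (15) at all higher levels, and let $\eta C_1\le1$. Then $a|\theta_{k+m}(p)-\theta_k(p)|\le m$. Under the hypothesis of (14), (11) gives $\|p-p'\|_{k+m,\theta_{k+m}(p)}\le30(1+m)2^{-m}$. Therefore
$$a|\theta_k(p)-\theta_k(p')|\le\eta C_1\sum_{m\ge1}\big(30(1+m)2^{-m}\big)^{1/4}\le1$$
for small $\eta$. This proves (14).

For the first bound in (15), take the last assigned source covering $p$, if any. It passed its test, and by (12) its own contribution is at most $C$.

For the second bound we may then assume $\|p-p'\|_{k,\theta_k(p)}\le1/2$. Take the last assigned source $z$ covering $p$ or $p'$, if any. By (14), $a|\theta_k(z)-\theta_k(p)|\le2$. So the distance $\Delta=\|p-p'\|_{k,\theta_k(z)}$ is at most $3\|p-p'\|_{k,\theta_k(p)}$, and both points lie in the test region of $z$. Earlier sources contribute at most $\tau\Delta^{1/4}$ to the increment. By (12), $z$ contributes at most $C\min(1,a\Delta)/\sqrt a\le C\Delta^{1/4}$. This proves (15), with $C_1$ independent of $\eta$ and $k$.

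*3) Tests rarely fail.* Fix a stage, a set $\mathcal K$ of adaptive levels, and deterministic sources $z_k$ for $k\in\mathcal K$. We claim that, if $\tau_0$ is large enough,
$$\mathbb P(z_k\text{ fails the test at level }k\text{ for all }k\in\mathcal K)\le e^{-c_1\tau^2|\mathcal K|}. \tag{16}$$

Let $\mathcal N_k$ be the set of sources $z$ earlier than $z_k$ with $\|z_k-z\|_{k,\theta_k(z)}\le30$. Membership is predictable. By (11) and (14), $\mathcal N_k$ contains every earlier source that covers a point of the test region of $z_k$, since $6+3\cdot8=30$. The angles of its members are within $1/a$ of $\theta_k(z_k)$, so $|\mathcal N_k|\le Car_k^2$. If $\mathcal N_k$ is empty, the test is passed.

Otherwise let $\theta^*$ be the angle of its earliest member. Parametrize the rectangle $\{\|p-z_k\|_{k,\theta^*}\le16\}$ affinely by $[-1,1]^2$. This rectangle contains the test region. For $s\in[-1,1]^2$, let $Z_k(s)$ be the contribution of $\mathcal N_k$ to $u_k$ at the corresponding point. For fixed $s$, it is a sum of the $\xi_t$ with predictable coefficients.

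Consider the increment of $Z_k$ between neighbors of the grid $2^{-m}\mathbb Z^2$, where $m\ge0$. We split the sources according to their distance from the corresponding segment, and use (12) and (13).

- A source farther than $5r_k$ has coefficient at most $C2^{-m}/(\sqrt a\,r_k)$.
- There are at most $Cr_k^2(1+a2^{-m})$ other sources. Each has coefficient at most $C\min(1,a2^{-m})/(\sqrt a\,r_k)$.

The squared coefficients thus sum to at most $C2^{-m}$.

Call each such increment, with either sign, a *witness of depth $m$*. Count $\pm Z_k(0)$ as witnesses of depth $0$. There are at most $C4^m$ witnesses of depth $m$. If every witness of every depth $m$ is at most $c\tau2^{-m/4}$, dyadic chaining bounds the supremum and the $\frac14$-Hölder seminorm of the continuous function $Z_k$ by $Cc\tau$. For small $c$, the test is then passed. So failure yields a witness, of some depth $m_k$, whose multiple $M_k$ by $2^{m_k/2}$ satisfies
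$$M_k\ge c\tau2^{m_k/4}\ge c'\tau(m_k+1).$$

Fix one witness for each $k\in\mathcal K$. The coefficient vector $\mathbf c_k$ of $M_k$ satisfies
$$\|\mathbf c_k\|_2\le C,\qquad\|\mathbf c_k\|_1\le C\sqrt a\,r_k,\qquad\|\mathbf c_k\|_\infty\le C2^{m_k/2}/(\sqrt a\,r_k).$$
For $k'<k$ it follows that $|\langle\mathbf c_k,\mathbf c_{k'}\rangle|\le C\min(1,2^{m_k/2-(k-k')})$. Hence $\|\sum_k\mathbf c_k\|_2^2\le C\sum_k(m_k+1)$. By (10) applied to $\sum_kM_k$, all the chosen witnesses are large with probability at most $\exp(-c\tau^2\sum_k(m_k+1))$. Summing over the choices gives
$$\Big(\sum_{m\ge0}C4^me^{-c\tau^2(m+1)}\Big)^{|\mathcal K|},$$
which proves (16) for large $\tau_0$.

Now take a deterministic finite nonempty set of sources for each adaptive level $k$, and let $\phi_k$ be the fraction of it that fails the test. Then
$$\mathbb E\exp\Big(c_1\tau^2\sum_k\phi_k\Big)\le2^K. \tag{17}$$
For singletons, this follows by expanding $\prod_k(1+e^{c_1\tau^2}\phi_k)$ and using (16). The general case follows from Jensen's inequality, by choosing one source uniformly from each set.

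*4) The contribution of one stage.* Fix $p$ and a stage. Let $A_k$ be the set of sources that are assigned to this stage at level $k$ and cover $p$. Put $v=\sum_k|A_k|/(ar_k^2)$. We first show that, with probability at least $1-e^{-6K}$,
$$v\le CK/\tau^2. \tag{18}$$

Round each $\theta_k(p)$ to the nearest multiple $\hat\theta_k$ of $1/a$. By (11) and (14), $A_k\subseteq\{z:\|z-p\|_{k,\hat\theta_k}\le24\}$. For $\tau=\tau_0$, this already gives (18).

For a later stage, every source in $A_k$ has failed the test of stage $\tau/2$. The top angle is $0$ and consecutive angles differ by at most $1/a$. So there are at most $5^K$ possible sequences $(\hat\theta_k)$. For each sequence, apply (17) at stage $\tau/2$ to the corresponding balls. Markov's inequality and a union bound give (18).

We will use that $(\sum_{k\in I}1/r_k)^2\le4\sum_{k\in I}1/r_k^2$ for any set $I$ of levels. By this and (12), each signed sum $\sum_k\pm u_k(p)$ has squared coefficients totaling at most $Cv$. By (10), (18) and a union bound over the signs,
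$$\sum_k|u_k(p)|\le CK/\tau, \tag{19}$$
except with further probability $e^{-6K}$.

Let $\theta_k^*$ be the angle of the earliest source in $A_k$. All angles in $A_k$ lie within $1/a$ of $\theta_k(p)$. The contribution of the stage to $\Phi(p)$ is therefore
$$\sum_k\sqrt a\,u_k(p)\,e_{\theta_k^*}+\sum_k\sum_{z\in A_k}\xi_z\,n_{k,z},$$
with predictable vectors $|n_{k,z}|\le C/(ar_k)$. The squared coefficients of the second term total at most $Cv/a$. By (10) and (18), that term is at most $CK/(\tau\sqrt a)$, except with further probability $e^{-6K}$.

In the first term, replacing $\theta^*_k$ by $\theta_k=\theta_k(p)$ costs at most $\sum_k|u_k(p)|/\sqrt a$. By (9), $\sqrt a\,u_k(p)=R(\theta_{k-1}-\theta_k)$ with $R=\tau a^{3/2}/\eta$, where $\theta_{-1}$ is also defined by (9). What remains is a Riemann sum for $R\int e_\theta\,d\theta$, and this integral has norm at most $2R$ over any interval. Since $|\theta_{k-1}-\theta_k|\le1/a$,
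$$\Big|R\sum_k(\theta_{k-1}-\theta_k)e_{\theta_k}\Big|\le2R+R\sum_k(\theta_{k-1}-\theta_k)^2\le2R+\frac1{\sqrt a}\sum_k|u_k(p)|.$$
By (19) and $a=\sqrt K/\tau$, the stage contributes at most
$$C\Big(\tau a^{3/2}+\frac K{\tau\sqrt a}\Big)=2C\,K^{3/4}\tau^{-1/2}.$$
The sum over all stages is $O(K^{3/4})$.

*5) Plain fields and conclusion.* Consider the sources within distance $5r_k$ of $p$ that keep $V_k$ at an adaptive level. They have failed the last stage, for which $\tau\ge\sqrt K/2$. By (17) and $|V_k|\le C/r_k$, their squared coefficients total $O(1)$, except with probability $e^{-6K}$.

The two end fields in (7) and the nonadaptive levels make up $O(\log K)$ further terms. Each is bounded by $C/r_k$ on a square of side $O(r_k)$, for the corresponding $k$. Such a square contains $O(1)$ sources of any one slot. So their squared coefficients total $O(\log K)$. By (10), all plain fields together contribute $O(\sqrt{K\log K})$, except with further probability $e^{-6K}$.

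There are $O(\log K)$ exceptional events. Hence, for large $w$ and every $p$,
$$\mathbb P(|\Phi(p)|>F)\le e^{-5K}\le w^{-5},\qquad F\triangleq CK^{3/4}.$$
Choose $r_0=F/\varepsilon$. Summing absolute coefficients shows that always $|\Phi(p)|\le Cw$, so $\mathbb E(|\Phi(p)|-F)^+\le Cw^{-4}$. The right and top sides of a cell have lengths $r_0$ and $1/r_0$. Integrating along them gives (6) with $\Gamma=r_0F=O(K^{3/2})$. ∎

## Appendix C: Proof of Proposition 2

Let $z$ now denote the unit lag operator. Put $m=\lfloor\sqrt d\rfloor$ and $A_n(z)=(1+z+\dots+z^{n-1})/n$. Say that a polynomial has *size* $(x,y)$ if it equals
$$(1-z)P_1+(1-z^m)P_m+(1-z^d)P_d$$
for polynomials whose coefficient vectors satisfy $\|P_1\|_2\le x$ and $\|P_m\|_2,\|P_d\|_2\le y$. Sizes add when polynomials are added or subtracted.

Suppose that $\pi$ is an average of monomials $z^{i+mi'+di''}$ with $0\le i\le x$ and $0\le i',i''\le y$. Telescoping each monomial and applying Young's inequality shows that $\beta(1-\pi)$ has size $(x\|\beta\|_2,\,y\|\beta\|_2)$ for every polynomial $\beta$.

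Let $h=\lceil C_2\log d\rceil$, and let $n$ be maximal with $h2^n\le m$. For $0\le k\le n$, put
$$\beta_k=A_{h2^k}(z)\,A_{2^k}(z^m)\,A_{2^k}(z^d).$$
Its monomials are distinct, so $\|\beta_k\|_2=(h8^k)^{-1/2}$. The ratio $\pi_k=\beta_{k+1}/\beta_k$ is an average of monomials as above, with $(x,y)=(h2^k,2^k)$. We have
$$1-A_d=(1-\beta_0)+\sum_{k<n}\beta_k(1-\pi_k)+\beta_n(1-A_d)-A_d(1-\beta_n).$$
The sizes of the four terms are, in order,
$$(\sqrt h,\,0),\qquad\sum_k2^{-k/2}(\sqrt h,\,1/\sqrt h),\qquad(Ch/\sqrt m,\,Ch/\sqrt m),\qquad(1,\,1/h).$$
For large $d$, the total is $(C\sqrt h,\,C/\sqrt h)$, with $C$ independent of $C_2$.

Set $j=P_1\xi$, $\rho^m=P_m\xi$ and $\rho^d=P_d\xi$. Then (5) holds with $w=d$. For large $C_2$, (10) gives (6) with $\Gamma=O(\log d)$. ∎

## Appendix D: Proof of Proposition 3

Let $Q_t$ be the energy that has been requested but not drawn by the end of slot $t$. The process $Y_t=B_t-Q_t$ is bounded, and $Y_t=Y_{t-1}+\xi_t+E_t-O_t$.

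For $h\ge0$, let $f$ be convex and continuously differentiable, with $f''=1$ on $[-h-b,B+b]$, affine to the left of this interval and constant to its right. Then $f$ is nonincreasing and $(B+h+2b)$-Lipschitz. Since $\xi_t$ is centered and independent of the past,
$$\mathbb Ef(Y_t)\ge\mathbb Ef(Y_{t-1})+\frac{\sigma^2}2\,\mathbb P(Q_{t-1}\le h)-(B+h+2b)\,\mathbb EE_t.$$
So a real-time policy with average purchase $J$ satisfies
$$\frac{\sigma^2}2\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(Q_t\le h)\le(B+h+2b)J. \tag{20}$$
Now $Q_t$ is at most the energy of the last $d+\Lambda$ arrivals. Taking $h=(d+\Lambda)W_{\max}$ proves the first claim. Taking $h=\mu(d+\Lambda)+d^{2/3}$ and using Chebyshev's inequality proves the second. ∎

## Appendix E: Proof of Theorem 1

*1) Upper bound.* Since $J\le\mu$, we may assume that $B$ is large. If $B>d$, use the last claim of Lemma 1. Otherwise apply Lemma 1 and Proposition 1 with $\delta=1/10$ and $w=\min(d,\lfloor e^{cB^{2/3}}\rfloor)$, for small $c$.

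*2) A cut inequality.* By Proposition 3, it remains to prove the exponential lower bound for $\{0,1,d\}$. The quantity $B_t-U_t-X^1_t$ stays in an interval of length at most $B'=B+(3\Lambda+1)W_{\max}+1$.

For a finite set $\Omega$ of slots, let $\xi(\Omega)=\sum_{t\in\Omega}\xi_t$ and $\partial_i\Omega=|\{t\in\Omega:t+i\notin\Omega\}|$. Summing (1) and (4) over $\Omega$ gives
$$\sum_{t\in\Omega}E_t\ge-\xi(\Omega)-B'\,\partial_1\Omega-W_{\max}\,\partial_d\Omega. \tag{21}$$
This holds on every sample path, so both $\Omega$ and the policy may depend on all inputs.

Set $K=\lceil C_3B'^{2/3}\rceil$, $s=\lceil B'\sqrt K\rceil$, $H_i=4^{K-i+1}$ and $n=sH_1$. Then $n\le e^{CB'^{2/3}}$. Second and fourth moments give $\mathbb E\,\xi(A)^-\ge c\sqrt{|A|}$ for every fixed set $A$ of slots.

Suppose first that $n>d$. Divide time into intervals $\Omega$ of length $\lceil Cn^2\rceil$. Purchases are nonnegative and $B'\le n$, so (21) shows that each interval buys at least $\xi(\Omega)^--(1+W_{\max})n$. For large $C$ this has mean at least $1$, and the bound follows.

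*3) Construction of the cut.* Now let $n\le d$. Identify $(x,y)$ with slot $x+dy$, for $0\le x<n$ and $0\le y<4H_1$. We build a curve from tents, as in [9], [10], and decide each tent from a separate region, as in [11].

Start with $h_0\equiv2H_1$. At step $i=1,\dots,K$, divide $[0,n)$ into intervals of length $sH_i$. The *core* of an interval consists of the lattice points with $x$ in its half-open middle half and
$$-H_i/8\le y-h_{i-1}(x)<H_i/8 .$$
It has $sH_i^2/8$ points. On each interval, obtain $h_i$ from $h_{i-1}$ by adding the symmetric tent of height $H_i$ if $\xi(\text{core})<0$, and subtracting it otherwise. All curves and cores stay within the rectangle. Let $\Omega=\{(x,y):0\le y<h_K(x)\}$.

Over a core of step $i$, the tent has height at least $H_i/2$. All later curves and cores lie within $\sum_{l>i}H_l<H_i/3$ of $h_i$. They therefore stay more than $H_i/6$ from $h_{i-1}$, on the chosen side. So the cores are disjoint. A core lies inside $\Omega$ if its sum is negative, and outside $\Omega$ otherwise.

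Each core is determined before its entries are examined, and unexamined entries have conditional mean zero. Hence
$$\mathbb E[-\xi(\Omega)]\ge\sum_{i=1}^K\frac n{sH_i}\,c\sqrt{sH_i^2/8}\ge\frac{c'Kn}{\sqrt s}.$$

*4) Boundary of the cut.* Clearly $\partial_d\Omega\le n$. The derivatives of the tents are orthogonal and have magnitude $2/s$, so $\int_0^n|h_K'|\le2n\sqrt K/s$. The curve $h_K$ is linear on each of $n/(2s)$ pieces, and rounding adds at most one to $\partial_1\Omega$ per piece. The right edge adds at most $4H_1=4n/s$. Thus $\partial_1\Omega\le7n\sqrt K/s\le7n/B'$.

Since $s\le2B'\sqrt K$, (21) yields
$$\mathbb E\sum_{t\in\Omega}E_t\ge n\Big(\frac{c'K^{3/4}}{\sqrt{2B'}}-7-W_{\max}\Big)\ge n$$
for large $C_3$. Every block of $4H_1d$ consecutive slots contains at least $d/(2n)$ disjoint translates of the rectangle. The average purchase is therefore at least $1/(8H_1)=4^{-K}/8\ge c\,e^{-CB^{2/3}}$. ∎

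## Appendix F: Proof of Theorem 2

Part 1 follows from Lemma 1 and from Proposition 3 with maximum delay $0$.

For the upper bounds in parts 2–4, choose $\delta$ with $\sigma^2/(2(1-5\delta)\mu)<\gamma$. Apply Lemma 1 with $w=d$, together with Proposition 1 or 2. The lower bound in part 2 follows from Theorem 1, because $c\,e^{-CB^{2/3}}\le\gamma/d$ forces $B\ge c'(\log d)^{3/2}$.

For the lower bound in part 4, let $p_0=\mathbb P(S_t=0)\in(0,1)$. Suppose that $B\le\log d$ and that a real-time policy has average purchase $J\le2\gamma/d$. Take $h=\sigma^2d/(16\gamma)$ in (20). For large $d$, the lower time average of $\mathbb EQ_t$ is then at least $h/2$.

Let $m=\lfloor\log d/(2\log(1/p_0))\rfloor$. Let $Z_t$ be the energy that loads arriving by slot $t$ are committed to draw in slots $t+1,\dots,t+m$. With probability $p_0^m\ge d^{-1/2}$, independently of the past, these slots have no generation. They then buy at least $Z_t-B$. So the upper time average of $\mathbb EZ_t$ is at most $B+mJ\sqrt d=B+o(1)$.

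Commitments are never withdrawn, so $Q_t\le\sum_{i=0}^{\lceil(d+\Lambda)/m\rceil-1}Z_{t+im}$. Averaging over $t$ gives $h/2\le C(d/m)(B+o(1))$. Hence $B\ge c\log d$. ∎

## References

[1] T. Li and M. Dong, "Real-time residential-side joint energy storage management and load scheduling with renewable integration," arXiv:1511.08585, 2015.

[2] H.-I. Su and A. El Gamal, "Limits on the benefits of energy storage for renewable integration," arXiv:1109.3841, 2011.

[3] V. Deulkar, J. Nair, and A. A. Kulkarni, "Sizing storage for reliable renewable integration: A large deviations approach," arXiv:1904.04771, 2019.

[4] M. J. Neely, A. Saber Tehrani, and A. G. Dimakis, "Efficient algorithms for renewable energy allocation to delay tolerant consumers," arXiv:1006.4649, 2010.

[5] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies," arXiv:1611.03765, 2016.

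[6] A. Lechowicz, N. Christianson, M. Hajiesmaili, A. Wierman, and P. Shenoy, "Online smoothed demand management," arXiv:2511.18554, 2025.

[7] Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441, 2011.

[8] N. Bansal and O. N. Feldheim, "The power of two choices in graphical allocation," in *Proc. ACM STOC*, 2022.

[9] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, pp. 161–187, 1989.

[10] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, pp. 259–264, 1984.

[11] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," arXiv:2011.08768, 2020.

[12] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471, 2025.

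[13] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, pp. 68–74, 1977.
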